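\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Pdet}{\Pi^{\mathrm{det}}}

\begin{document}

\title{Coupled Policies Close the Duality Gap in Constrained Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods for constrained multi-agent reinforcement learning (CMARL) optimize a Lagrangian, although strong duality fails when agents randomize separately. We show that coupled policies, in which each agent reads the states within $\kappa_p$ hops, repair this failure, and we determine the networks on which they do. If local states are noisy, a \emph{deterministic, stationary} coupled policy can approximately reproduce the returns of any centralized, randomized, history-dependent controller at all agents simultaneously. No shared randomness, memory, or weak interaction is required. For a family of large bounded-degree networks, the duality gap vanishes as $\kappa_p\to\infty$, uniformly for every fixed centralized Slater margin, if and only if the family has Yu's Property~A. On lattices the worst-case gap is $\Theta(1/\kappa_p)$, whereas on expanders it stays bounded away from zero. On networks of subexponential growth, we also bound each optimal multiplier of the centralized problem independently of the number of agents $N$. Finally, on lattices and planar networks, a local model-free search finds a single coupled policy that satisfies every constraint and is $\epsilon$-optimal against centralized control. It uses $\mathcal{O}(\log N)$ environment steps, with a large constant depending on $\epsilon$.
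\end{abstract}

\section{Introduction}

Safety requirements in reinforcement learning are usually handled by pricing them with Lagrange multipliers. For one agent this is justified by strong duality: a constrained Markov decision process (MDP) has zero duality gap, even though it is nonconvex in the policy~\cite{Altman,Paternain}.

The same method is widely used in constrained multi-agent reinforcement learning (CMARL). Decentralized descent-ascent was studied in~\cite{Lu}, and~\cite{Ying} made it scalable using the truncation technique of~\cite{Qu}. Dai, Wang, Wang, and Yu~\cite{Dai}, whose model we adopt, gave a distributed primal-dual algorithm for \emph{coupled policies}, which use information from $\kappa_p$-hop neighbors. These works prove approximate stationarity of the Lagrangian, and~\cite{Dai} leaves feasibility open. The recent method of~\cite{Fan} controls the violation of one aggregate constraint, for independent dynamics and a mixture of policies selected by a common random index.

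Two basic questions remain. First, does the Lagrangian represent the constrained problem? Alatur et al.~\cite{Alatur} and Chen et al.~\cite{Chen} showed that product policies can have a positive duality gap, even when every agent sees the global state. The dual problem implicitly lets the whole team flip a common coin, which the agents cannot do. The duality theory for teams in~\cite{Khan,Khan2} concerns history-dependent policies and their mixtures, and does not cover stationary local policies. Second, are the multipliers of moderate size? A bound $\mu_{max}$ is assumed in~\cite{Ying,Dai} and enters their error terms, but the usual Slater argument gives only $\mu_{max}=\mathcal{O}(N)$.

We answer both questions. The answer to the first also gives a reason to couple policies, whereas in the bounds of~\cite{Dai} a larger $\kappa_p$ appears only as a cost. Neighbors who read the same noisy states share a source of randomness, and this source can replace the common coin. Three obstacles arise. (1) Cutting the network into fixed blocks sacrifices the constraints of the boundary agents. (2) A stationary policy cannot remember a random partition, and redrawing it at each step lets boundary errors cross whole blocks at once. (3) Randomness taken from the states is correlated with the process being controlled. Our contributions are the following.
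\begin{enumerate}
\item We prove that deterministic stationary coupled policies approximate the returns of every centralized controller, uniformly over agents (see Theorem~\ref{th:match}). This yields an exactly feasible policy and a duality gap bound that does not grow with $N$ (see Theorem~\ref{th:gap}).
\item We prove lower bounds (see Theorem~\ref{th:lower}). They show that the rate $1/\kappa_p$ is sharp on lattices and that Property~A is necessary as well as sufficient (see Corollary~\ref{cor:dich}).
\item We derive $N$-independent multiplier bounds from Slater's condition on networks of subexponential growth (see Theorem~\ref{th:mult}).
\item We show that a feasible, globally near-optimal coupled policy can be learned with local communication and without a known safe policy (see Theorem~\ref{th:learn}).
\end{enumerate}

Several earlier ideas are used. Near-optimality of local policies was proved in~\cite{Zhang} for unconstrained, entropy-regularized problems with weak interactions. Hutchcroft, Rospuskova, and Tamuz~\cite{HRT} showed that a one-shot coordination game can be solved locally, on average over edges, exactly on hyperfinite networks. Our choice of leaders is similar to theirs, and our lower bounds embed their game and use an entropy argument in the manner of~\cite{PK}. Replacing randomization by diffuse observations is the idea behind purification in games~\cite{Aumann} and in single-agent atomless MDPs~\cite{FP}, and behind the derandomization in~\cite{GW}. The main new steps are a fixed-point argument that overcomes obstacles (1) and (2), and a purification that is local and holds for all agents at once.

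Section~\ref{sec:net} defines the network quantities and Section~\ref{sec:prob} the problem. Section~\ref{sec:alg} describes the policies and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. All proofs are in Sections~\ref{sec:analysis} and~\ref{sec:app}.

\textbf{Notations}: $\mathbf{1}\{\cdot\}$ is an indicator, and $x_M$ is the restriction of a vector $x$ to the index set $M$. Entropy $\mathrm{Ent}$, mutual information $I$, and the binary entropy function $h_2$ are in bits. Other logarithms are natural.

\section{Network preliminaries}\label{sec:net}
Let $\cG(\cN,\mathcal{E})$ be a connected undirected graph on $N\geq2$ agents, with graph distance $d$. Write $\cN_i^r=\{j:d(i,j)\leq r\}$, $\cN_i=\cN_i^1$, $\cN_X^r=\bigcup_{i\in X}\cN_i^r$, and $\Vol(r)=\max_i|\cN_i^r|$. The power $\cG^k$ joins agents at distance at most $k$.

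\begin{definition}
The \emph{locality profile} of $\cG$ is
\begin{align}\label{eq:eta}
\eta(R)=\min_{(q_i)}\ \max_{\{i,j\}\in\mathcal{E}}\|q_i-q_j\|_1,
\end{align}
where each $q_i$ is a probability vector supported on $\cN_i^R$. A family $\mathfrak{G}$ of graphs of uniformly bounded degree has \emph{Property~A} if $\sup_{\cG\in\mathfrak{G}}\eta(R)\to0$ as $R\to\infty$.
\end{definition}

This is the Higson--Roe form~\cite{HR} of Yu's definition~\cite{Yu}. The profile is nonincreasing, is the value of a linear program, and vanishes once $R$ reaches the diameter.

A family is \emph{doubling} if $|\cN_i^{2r}|\leq C_0|\cN_i^r|$ for one constant $C_0$ and all $i$ and $r\geq1$. It has \emph{finite asymptotic dimension} if there are an integer $n$ and a function $D(\cdot)$ with the following property. For every $r$, each graph can be partitioned into clusters of diameter at most $D(r)$, colored with $n$ colors, so that distinct clusters of one color are more than $r$ apart. Lattices, by which we mean discrete tori of a fixed dimension, have both properties. Trees, planar graphs, and all proper minor-closed families have finite asymptotic dimension~\cite{Bonamy}.

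\begin{lemma}\label{lem:profile}
In a doubling family, $\eta(R)\leq4C_0/R$. A bounded-degree family of finite asymptotic dimension has Property~A.
\end{lemma}

\section{CMARL problem under coupled policies}\label{sec:prob}
\subsection{Problem formulation}
\textbf{State and action}: Agent $i$ has a state $s_i$ and an action $a_i$ in finite sets $\mathcal{S}_i$ and $\mathcal{A}_i$. We write $z_i=(s_i,a_i)$. The initial state has law $\bm{\rho}$, and $\gamma\in(0,1)$ is the discount factor.

\textbf{Transitions and rewards}: Given the past, the next local states are independent with laws $\cP_i(\cdot|z_{\cN_i})$. The objective and constraint rewards are $f_i(z_{\cN_i}),g_i(z_{\cN_i})\in[0,1]$. After rescaling, this contains the model of~\cite{Dai}, where $\cP_i$ depends only on $(s_{\cN_i},a_i)$ and the rewards only on $z_i$. Our lower bounds on the gap hold in that smaller model.

\textbf{Coupled policy}: $\Pi_{\kappa_p}$ is the set of stationary product policies $\pi(\bm{a}|\bm{s})=\prod_i\pi_i(a_i|s_{\cN_i^{\kappa_p}})$, and $\Pdet_{\kappa_p}$ is the subset of deterministic ones. Every parameter-coupled policy of~\cite{Dai} lies in $\Pi_{\kappa_p}$, and tabular softmax policies are dense in it. Independent policies form $\Pi_0$.

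\textbf{Centralized controller}: $\Sigma$ is the set of controllers that choose the joint action using the whole history and arbitrary internal randomness. It is closed under mixing at time $0$.

For $\sigma\in\Sigma$ and a local reward $u_i(z_{\cN_i})$, the corresponding capital letter denotes the normalized return
\begin{align}
U_i(\sigma)=(1-\gamma)\,\E_\sigma\sum_{t\geq0}\gamma^tu_i(z_{\cN_i,t}).
\end{align}
The agents seek to solve
\begin{align}\label{eq:primal}
\sP_{\kappa_p}=\sup_{\pi\in\Pi_{\kappa_p}}F(\pi)\triangleq\frac1N\sum_{i}F_i(\pi)\quad\text{s.t. }G_i(\pi)\geq c_i\ \ \forall i\in\cN,
\end{align}
with $\sP_{\kappa_p}=-\infty$ if no policy is feasible.

\subsection{Duality gap}
The Lagrangian and the dual value are
\begin{align}
\cL(\pi,\bm{\mu})=F(\pi)+\frac1N\sum_i\mu_i\big(G_i(\pi)-c_i\big),\qquad
\sD_{\kappa_p}=\inf_{\bm{\mu}\geq0}\sup_{\pi\in\Pi_{\kappa_p}}\cL(\pi,\bm{\mu}).
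\end{align}
Let $\sP_\star$ be the value of~(\ref{eq:primal}) over $\Sigma$. This centralized problem is a finite linear program in the occupancy measure~\cite{Altman}. When it is feasible, it has an optimal controller $\sigma^\star$ and an optimal multiplier $\bm{\mu}^\star$, and every such pair satisfies
\begin{align}\label{eq:kkt}
\max_{\sigma\in\Sigma}\cL(\sigma,\bm{\mu}^\star)=\cL(\sigma^\star,\bm{\mu}^\star)=\sP_\star,\qquad \mu_i^\star\big(G_i(\sigma^\star)-c_i\big)=0.
\end{align}
Together with weak duality, this gives
\begin{align}\label{eq:weak}
\sP_{\kappa_p}\leq\sD_{\kappa_p}\leq\sP_\star.
\end{align}
The \emph{duality gap} is $\sD_{\kappa_p}-\sP_{\kappa_p}$.

\section{Policy construction and learning algorithm}\label{sec:alg}
\subsection{State-seeded coupled policies}\label{sec:constr}
Fix $R\geq1$ and vectors $(q_i)$ attaining~(\ref{eq:eta}). A \emph{block table} $x$ specifies a distribution $x_B(\cdot|s_B)$ on joint actions $a_B$ for every nonempty subset $B$ of a ball of radius $R$ and every $s_B$. A \emph{seed} $\omega_v$ consists of a standard exponential variable $E_v$ and an independent uniform variable. Given one seed per agent, the joint action is determined by Steps~1 and~2.

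\textbf{Step 1. Partition}: Agent $i$ selects the leader $\ell_i=\arg\min_{v:q_i(v)>0}E_v/q_i(v)$, breaking ties by index. Agents with the same leader form a block. Denote this partition by $\cB$.

\textbf{Step 2. Block action}: Each block $B$ samples $a_B\sim x_B(\cdot|s_B)$ using the uniform variable of its leader.

The block of $i$ lies in $\cN_i^{2R}$, so $a_i$ is a function of the states in $\cN_i^{2R}$ and the seeds in $\cN_i^{3R}$. Let $\alpha_x\in\Sigma$ be the controller that draws fresh independent seeds at every time. It is not a product policy. Step~3 turns it into one.

\textbf{Step 3. Seeds from states}: Fix $3\leq m\leq N$. The cube of a connected graph on at least three vertices has a Hamiltonian cycle~\cite{Karaganis}. Let $M_v$ consist of $m$ consecutive agents on such a cycle of $\cG^3$, starting from $v$. Then $v\in M_v\subseteq\cN_v^{3m}$, and each agent lies in exactly $m$ of these sets. Fix lookup tables $\Phi_v$ that map values of $s_{M_v}$ to seeds, and use
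\begin{align}
\omega_v=\Phi_v(s_{M_v}).
\end{align}
The resulting policy $\pi_{x,\Phi}$ belongs to $\Pdet_{3(R+m)}$.

\subsection{Local repair algorithm}
The tables above will be shown to exist by a fixed-point argument. To learn a policy, we use that existence result to guarantee the success of a local search.

Take an $n$-colored partition into clusters as in Section~\ref{sec:net}. It depends only on the graph. The algorithm has one stage per color. It uses an accuracy $\delta$, a horizon $H$, a batch size $B_0$, widths $L_k$, and radii $0=\kappa_0\leq\dots\leq\kappa_n$, all set in Section~\ref{sec:pflearn}. With $C_k$ the union of the clusters of color $k$, define
\begin{align}\label{eq:weights}
\varphi_i^k=\max\{0,1-d(i,C_k)/L_k\},\qquad w_i^k=\prod_{l>k}(1-\varphi_i^l),\qquad c_i'=c_i+9n\delta.
\end{align}
A cluster $C$ of color $k$ may change the rules of the agents in $X_C=\{i:d(i,C)<L_k\}$. It monitors the zone $T_C=\cN_C^{r_k}$, where $r_k=L_k+H(\kappa_k+1)$. The partition is taken with separation $r=2\max_kr_k$, so zones of one color are disjoint. A \emph{candidate} for $C$ is a choice of deterministic $\kappa_k$-hop rules for $X_C$.

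\begin{algorithm}[ht]
\caption{Local repair}\label{alg:repair}
\textbf{Initialize:} any $\pi^0\in\Pdet_0$\;
\For{$k=1,\dots,n$, with all clusters $C$ of color $k$ working in parallel}{
Run each candidate $y$ for $B_0$ episodes of $H$ steps, while agents outside the sets $X_C$ follow $\pi^{k-1}$\;
For $i\in T_C$, record the mean normalized returns $\hat F_i(y),\hat G_i(y)$. Let $y^0$ be the candidate given by $\pi^{k-1}$\;
Choose $y$ maximizing $\sum_{i\in T_C}w_i^k\hat F_i(y)$ subject to $\hat G_i(y)\geq(1-\varphi_i^k)\hat G_i(y^0)+\varphi_i^kc_i'-5\delta$ for all $i\in T_C$, or keep $y^0$ if no candidate qualifies\;
Let $\pi^k$ be $\pi^{k-1}$ with the chosen candidates installed\;
}
\textbf{Output:} $\pi^n$.
\end{algorithm}

\section{Duality and learning results}\label{sec:main}
We use two assumptions.

\begin{assumption}\label{as:noise}
There is $p<1$ such that $\cP_i(s_i'|z_{\cN_i})\leq p$ for all arguments, and $\bm{\rho}(s_M=s'_M)\leq p^{|M|}$ for all $M\subseteq\cN$ and $s'_M$.
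\end{assumption}

Assumption~\ref{as:noise} holds if each local state contains one independent random component, even an irrelevant one. The rest of the dynamics may be deterministic and strongly interacting. In the wireless model of~\cite{Dai}, packet arrivals give the transition condition with $p=1/2$.

\begin{assumption}\label{as:slater}
There are $\xi\in(0,1]$ and $\sigma^0\in\Sigma$ with $G_i(\sigma^0)\geq c_i+\xi$ for all $i$.
\end{assumption}

Assumption~\ref{as:slater} concerns only centralized control. It does not presume that any coupled policy is feasible.

\subsection{Main results}
Define
\begin{align}\label{eq:eps0}
\epsilon_0(R)=2\sum_{t\geq0}\gamma^t\min\{1,\Vol(t+2)\,\eta(R)\}.
\end{align}

\begin{theorem}[Matching a centralized controller]\label{th:match}
Suppose Assumption~\ref{as:noise} holds, and give each agent $K$ local rewards $u_{i,k}(z_{\cN_i})\in[0,1]$. Let $R\geq1$, $\delta\in(0,1)$, and $H=\lceil\log(1/\delta)/(1-\gamma)\rceil$. Let $3\leq m\leq N$ satisfy
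\begin{align}\label{eq:mcond}
11KH^2\big(m\Vol(3R+1)\big)^{3H}p^m\leq\delta^2,
\end{align}
and let $\kappa_p\geq3(R+m)$. Then for every $\sigma\in\Sigma$ there is $\pi\in\Pdet_{\kappa_p}$ with
\begin{align}\label{eq:match}
\max_{i,k}|U_{i,k}(\pi)-U_{i,k}(\sigma)|\leq\epsilon,\qquad\text{where }\epsilon=\epsilon_0(R)+2\delta.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:pfmatch}. For bounded degree, (\ref{eq:mcond}) is met by an $m$ that does not depend on $N$. Since $\Sigma$ is closed under mixing, the return vectors of deterministic coupled policies form a set that is convex up to $\epsilon$ in the maximum norm. Taking indicators for the $u_{i,k}$ matches all local occupancy measures, which are the arguments of the general utilities in~\cite{Ying}.

\begin{theorem}[Duality gap]\label{th:gap}
Suppose Assumptions~\ref{as:noise}--\ref{as:slater} hold, and let $\epsilon\leq\xi$ be an accuracy for which the conclusion of Theorem~\ref{th:match} holds with $K=2$. Then some $\pi\in\Pdet_{\kappa_p}$ satisfies every constraint and has $F(\pi)\geq\sP_\star-2\epsilon/\xi$. In particular,
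\begin{align}
0\leq\sD_{\kappa_p}-\sP_{\kappa_p}\leq\sP_\star-\sP_{\kappa_p}\leq2\epsilon/\xi.
\end{align}
The following accuracies are available, with $c,C>0$ depending only on $\gamma$, $p$, and the growth constants.

(i) If $\Vol(r)\leq C_1r^{d_0}$ for $r\geq1$ and $N\geq\kappa_p\geq C$, then $\epsilon=C\eta(\lfloor\kappa_p/4\rfloor)+2e^{-c\kappa_p/\log\kappa_p}$. In a bounded-degree doubling family, this is $\mathcal{O}(1/\kappa_p)$.

(ii) On any graph with $N\geq C$ and diameter at most $\kappa_p$, $\epsilon=2e^{-cN/\log N}$.
\end{theorem}

The proof is in Section~\ref{sec:pfgap}. Case (ii) is the globally observed setting of~\cite{Alatur,Chen}. It shows that the gap found there decays almost exponentially in the number of agents with noisy states.

Let $C_\gamma=(1-\gamma)\gamma^2$.

\begin{theorem}[Lower bounds]\label{th:lower}
On every graph there are problems with binary actions, $32$ local states, and $p=1/2$ that have the following properties.

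(i) Let $0<\zeta\leq1/8$ and $5h_2(4\zeta)<\eta(\kappa_p)$. One problem satisfies Assumption~\ref{as:slater} with $\xi=C_\gamma\zeta$, and has $\sD_{\kappa_p}=0$ and $\sP_{\kappa_p}=-\infty$.

(ii) A second problem satisfies Assumption~\ref{as:slater} with $\xi=C_\gamma/2$ and $\sigma^0\in\Pdet_0$. Its duality gap is at least
\begin{itemize}
\item $C_\gamma/4$ if $\kappa_p=0$;
\item $C_\gamma/(4\kappa_p+4)$ on a lattice of side at least $4\kappa_p+2$;
\item $C_\gamma h/(6\Delta)$ if $N\geq2\Vol(2\kappa_p)$, the maximum degree is $\Delta$, and every set $S$ with $|S|\leq N/2$ has at least $h|S|$ outgoing edges.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pflower}. By (i), a margin of order $\eta(\kappa_p)/\log(4/\eta(\kappa_p))$ may leave no feasible coupled policy. By Theorem~\ref{th:gap}(i), under polynomial growth a margin of order $\eta(\lfloor\kappa_p/4\rfloor)$, plus a superpolynomially small term, always suffices. Thus the same graph quantity appears in both bounds.

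\begin{corollary}[Characterization]\label{cor:dich}
Fix $\gamma$, $p\in[1/2,1)$, and a bounded-degree family $\mathfrak{G}$. Let $\mathrm{Gap}_\xi(\kappa_p)$ be the supremum of the duality gap over all problems satisfying Assumptions~\ref{as:noise}--\ref{as:slater} on graphs in $\mathfrak{G}$ with $N\geq\kappa_p$, and $0$ if there are none. Then
\begin{align}
\lim_{\kappa_p\to\infty}\mathrm{Gap}_\xi(\kappa_p)=0\ \text{ for every }\xi\in(0,1]\quad\Longleftrightarrow\quad\mathfrak{G}\text{ has Property~A}.
\end{align}
For the lattices of a fixed dimension and fixed $\xi\leq C_\gamma/2$, $\mathrm{Gap}_\xi(\kappa_p)=\Theta(1/\kappa_p)$.
\end{corollary}

\begin{theorem}[Size of the multipliers]\label{th:mult}
Suppose Assumption~\ref{as:slater} holds, and let $\lambda=1-(1-\gamma)\xi/6$. Every optimal multiplier of the centralized problem satisfies
\begin{align}\label{eq:mult}
\mu_i^\star\leq\frac3\xi\sum_{j\in\cN}\lambda^{d(i,j)}\qquad\forall i\in\cN.
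\end{align}
Under the hypotheses of Theorem~\ref{th:gap}, its policy $\pi$ and $\bm{\mu}^\star$ form an approximate saddle point:
\begin{align}\label{eq:saddle}
\max_{\sigma\in\Sigma}\cL(\sigma,\bm{\mu}^\star)-\min_{\bm{\mu}\geq0}\cL(\pi,\bm{\mu})\leq2\epsilon/\xi.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:pfmult}. If $\Vol(r)=e^{o(r)}$ uniformly in a family, (\ref{eq:mult}) gives a value of $\mu_{max}$ that depends on neither $N$ nor $\kappa_p$. Section~\ref{sec:tree} shows that a growth condition is needed.

\begin{theorem}[Local learning]\label{th:learn}
Let $\mathfrak{G}$ have bounded degree and finite asymptotic dimension. Suppose Assumptions~\ref{as:noise}--\ref{as:slater} hold and $|\mathcal{S}_i||\mathcal{A}_i|\leq n_0$. For every $\epsilon\in(0,1)$ there are $\kappa_p$, $N_0$, and $C$, depending only on $(\mathfrak{G},\gamma,p,\xi,n_0,\epsilon)$, such that the following holds for $N\geq N_0$ and $\beta\in(0,1)$. Algorithm~\ref{alg:repair} uses at most $C\log(N/\beta)$ environment steps and sends no message farther than $C$ hops. With probability at least $1-\beta$, its output $\pi\in\Pdet_{\kappa_p}$ satisfies
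\begin{align}
G_i(\pi)\geq c_i\quad\forall i\in\cN,\qquad F(\pi)\geq\sP_\star-\epsilon.
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:pflearn}. The guarantee is for the single output policy, and no multiplier is computed or transmitted.

\begin{remark}
Theorem~\ref{th:learn} is a statement about scaling in $N$. The search is exhaustive, so $C$ is very large, and constraints may be violated during training. Its $\kappa_p$ is larger than that of Theorem~\ref{th:gap}. We do not claim that gradient descent-ascent reaches the saddle point in~(\ref{eq:saddle}).
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{A network that must agree on a mode}\label{sec:gadget}
Each agent has actions $\{0,1\}$. Its state consists of a fair coin, two bits that are initially $0$, and a phase equal to $\min\{t,3\}$. The coins are independent and are redrawn at every step. On leaving phase $0$, the first bit records the action $X_i=a_{i,0}$. On leaving phase $1$, the second bit records
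\begin{align}
Y_i=\mathbf{1}\{X_j\neq X_i\text{ for some }j\in\cN_i\}.
\end{align}
The bits do not change otherwise. A reward $u_i(X_i,Y_i)$ is paid only in phase $2$, so its return is $C_\gamma\E u_i(X_i,Y_i)$.

Properly two-color a spanning tree by $\chi_i\in\{0,1\}$, and view $\chi_i$ as the mode that agent $i$ needs. Every agent has a neighbor that needs the other mode. The two problems of Theorem~\ref{th:lower} are
\begin{align}
\text{(i)}&\quad f_i=0,&&g_i=\mathbf{1}\{X_i=\chi_i,\,Y_i=0\},&&c_i=C_\gamma(1/2-\zeta);\label{eq:instA}\\
\text{(ii)}&\quad f_i=1-Y_i,&&g_i=\mathbf{1}\{X_i=\chi_i\},&&c_i=C_\gamma/2.\label{eq:instB}
\end{align}
If the coins are removed, the $X_i$ are independent under every product policy. The proof for $\kappa_p=0$ then gives a gap of at least $C_\gamma/4$ in~(\ref{eq:instB}) for every $\kappa_p$. Hence neither noise nor coupling closes the gap alone.

\subsection{Large multipliers on a tree}\label{sec:tree}
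Take a complete binary tree of depth $l$ with binary actions and $f_i=1-a_i$. The root $o$ has $g_o=a_o$ and $c_o=1/2$. An agent $j$ with parent $j'$ has $g_j=(3+4a_j-3a_{j'})/7$ and $c_j=3/7$. Always playing $1$ gives margin $1/7$. Each child must play $1$ at least $3/4$ as often as its parent, so $N\sP_\star=N-c_o\sum_{k=0}^l(3/2)^k$ for every $c_o\in(0,1)$. Differentiating in $c_o$ gives $\mu_o^\star=\sum_{k=0}^l(3/2)^k$, which grows like $N^{\log_2(3/2)}$.

\section{Conclusions}\label{sec:concl}
Reading the noisy states of neighbors gives agents the correlated randomness that Lagrangian duality presumes. This closes the duality gap exactly on families with Property~A, at the optimal rate $1/\kappa_p$ on lattices. Three questions remain open: (i) whether a gradient method can find such a policy; (ii) whether the tables can be replaced by compact parameterizations; and (iii) the sharp rate on networks that have Property~A and exponential growth.

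\section{Analysis of Main Results}\label{sec:analysis}
All comparisons between controllers use one coupling. Let $\cP$ and $\tilde\cP$ be two transition models on the same graph and spaces, and let $\tilde\sigma$ be a controller for $\tilde\cP$. A controller for $\cP$ can maintain a \emph{shadow} trajectory $\tilde{\bm z}_t$ as follows. It sets $\tilde{\bm s}_0=\bm s_0$ and draws $\tilde{\bm a}_t$ from $\tilde\sigma$ applied to the shadow history. Agents in a set $Y$ play $a_{j,t}=\tilde a_{j,t}$, and the others follow any rule. After the true transition, it sets $\tilde s_{j,t+1}=s_{j,t+1}$ if $\tilde\cP_j(\cdot|\tilde z_{\cN_j,t})=\cP_j(\cdot|z_{\cN_j,t})$. Otherwise it draws $\tilde s_{j,t+1}$ independently from $\tilde\cP_j(\cdot|\tilde z_{\cN_j,t})$.

\begin{lemma}\label{lem:shadow}
The shadow has the law of a trajectory of $\tilde\sigma$ in $\tilde\cP$. If every $j\in\cN_i^{t+1}$ satisfies $j\in Y$ and $\tilde\cP_j=\cP_j$, then $z_{\cN_i,t}=\tilde z_{\cN_i,t}$.
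\end{lemma}

The proof is in Section~\ref{sec:pfshadow}.

\subsection{Analysis of Theorem~\ref{th:match}}\label{sec:pfmatch}
We need the standard bound for correlated sampling~\cite{KT,AS}, whose proof is recalled in Section~\ref{sec:pfcut}.

\begin{lemma}\label{lem:cut}
With independent seeds, $\Pr(\ell_i\neq\ell_j)\leq\|q_i-q_j\|_1$. Hence $\cN_i^r$ meets more than one block with probability at most $\Vol(r)\eta(R)$.
\end{lemma}

The next lemma is the central step. It does not track the propagation of errors under $\alpha_x$. It shows that every weighted sum of returns can be nearly maximized by a convex set of block tables, and lets a fixed point choose the weights.

\begin{lemma}\label{lem:fixed}
For every $\sigma\in\Sigma$ there is a block table $x$ with $\max_{i,k}|U_{i,k}(\alpha_x)-U_{i,k}(\sigma)|\leq\epsilon_0(R)$.
\end{lemma}

\begin{IEEEproof}
Write $\bm U=(U_{i,k})$. For $\nu\in\mathbb{R}^{NK}$ with $\|\nu\|_1\leq1$, let $u_i^\nu=\sum_k\nu_{i,k}u_{i,k}$. Its values lie in an interval of length $\|\nu_i\|_1=\sum_k|\nu_{i,k}|$. Let $V^\nu$ and $Q^\nu$ be the optimal value functions of the unconstrained centralized MDP with reward $(1-\gamma)\sum_iu_i^\nu$.

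Fix a reference state-action pair $\bm z^\circ$. For a set $B$, define an MDP on $B$ by replacing all arguments outside $B$ with $\bm z^\circ$ in $\cP_i$ and $u_i^\nu$, $i\in B$. Let $Q_B^\nu$ be its optimal $Q$-function, normalized in the same way. It is continuous in $\nu$. For a partition $\cB$, the product of the block MDPs has optimal $Q$-function $\sum_{B\in\cB}Q_B^\nu$.

The product model and the true model differ only at agents that have a neighbor in another block. Start both from $(\bm s,\bm a)$ and apply Lemma~\ref{lem:shadow} with $Y=\cN$, once in each direction. A controller in either model can imitate any controller in the other. The reward of $i$ at time $t$ is then identical in the two models whenever $\cN_i^{t+2}$ lies in one block. Therefore, for all $(\bm s,\bm a)$,
\begin{align}\label{eq:decomp}
\Big|Q^\nu(\bm s,\bm a)-\sum_{B\in\cB}Q^\nu_B(s_B,a_B)\Big|\leq e(\cB)\triangleq(1-\gamma)\sum_i\|\nu_i\|_1\sum_{t\geq0}\gamma^t\mathbf{1}\{\cN_i^{t+2}\text{ is cut by }\cB\}.
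\end{align}
Lemma~\ref{lem:cut} gives $2\E e(\cB)\leq(1-\gamma)\epsilon_0(R)$.

Let $\Psi_1(\nu)$ be the set of block tables for which each $x_B(\cdot|s_B)$ is supported on $\arg\max_{a_B}Q_B^\nu(s_B,a_B)$, and take $x\in\Psi_1(\nu)$. At time $t$, the action of $\alpha_x$ maximizes the sum in~(\ref{eq:decomp}) for the current partition $\cB_t$. Thus $V^\nu(\bm s_t)-Q^\nu(\bm s_t,\bm a_t)\leq2e(\cB_t)$. Telescoping the Bellman equation gives
\begin{align}\label{eq:greedy}
\langle\nu,\bm U(\sigma)-\bm U(\alpha_x)\rangle\leq\E V^\nu(\bm s_0)-\langle\nu,\bm U(\alpha_x)\rangle
=\sum_{t\geq0}\gamma^t\E_{\alpha_x}\big[V^\nu(\bm s_t)-Q^\nu(\bm s_t,\bm a_t)\big]\leq\epsilon_0(R).
\end{align}

Let $\Psi_2(x)$ be the set of maximizers of $\langle\nu,\bm U(\sigma)-\bm U(\alpha_x)\rangle$ over $\|\nu\|_1\leq1$. The joint decision rule $\alpha_x(\bm a|\bm s)=\E\prod_{B\in\cB}x_B(a_B|s_B)$ is a polynomial in $x$, so $\bm U(\alpha_x)$ is continuous. Hence $(x,\nu)\mapsto\Psi_1(\nu)\times\Psi_2(x)$ has a closed graph and nonempty convex values on a compact convex set. By Kakutani's theorem it has a fixed point. At that point the left side of~(\ref{eq:greedy}) equals $\|\bm U(\sigma)-\bm U(\alpha_x)\|_\infty$.
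\end{IEEEproof}

\begin{lemma}\label{lem:hash}
Under the hypotheses of Theorem~\ref{th:match}, for every block table $x$ there are lookup tables $\Phi$ with $\max_{i,k}|U_{i,k}(\pi_{x,\Phi})-U_{i,k}(\alpha_x)|\leq2\delta$.
\end{lemma}

\begin{IEEEproof}
Fill all entries of all tables with independent seeds. Let $Z=(1-\gamma)\sum_{t<H}\gamma^tu_{i,k}(z_{\cN_i,t})\in[0,1]$. Let $\bar Z$ be its mean under $\alpha_x$, and let $Z(\Phi)$ be its mean under $\pi_{x,\Phi}$ for fixed $\Phi$.

\emph{Dependence.} For $X\subseteq\cN$, put $\Gamma(X)=\bigcup_{v\in\cN_X^{3R+1}}M_v\supseteq\cN_X^{3R+1}$, and let $\Lambda=m\Vol(3R+1)$. Each $\Gamma(\{j\})$ has at most $\Lambda$ elements, and each agent lies in at most $\Lambda$ of these sets. Define $\cD_H=\{i\}$ and $\cD_t=\Gamma(\cD_{t+1})$.

The state-action pairs on $\cN^1_{\cD_{t+1}}$ at time $t$ are determined by $s_{\cD_t,t}$ and by one query to each table $\Phi_v$ with $v\in\cN^{3R+1}_{\cD_{t+1}}$. The address $s_{M_v,t}$ of that query is part of $s_{\cD_t,t}$. These pairs determine the reward of $i$ and the law of $s_{\cD_{t+1},t+1}$. So $Z$ can be simulated on the sets $\cD_t$ alone, and $Z(\Phi)$ depends only on the tables indexed by $\cD_0=\cD_0(i)$. We have $|\cD_0(i)|\leq\Lambda^H$, and $\cD_0(i)$ meets $\cD_0(j)$ for at most $\Lambda^{2H}$ agents $j$, including $i$.

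\emph{Second moment.} Run two such simulations with the same tables but independent initial states and transitions. Call the outcomes $Z$ and $Z'$. Then
\begin{align}
\E\big(Z(\Phi)-\bar Z\big)^2=\E(Z-\bar Z)(Z'-\bar Z).
\end{align}
Reveal each table entry when it is first queried. Until an entry is queried twice, every answer is a fresh seed. The two simulations can therefore be coupled with two independent runs of $\alpha_x$ so that they agree unless, in those independent runs, $s_{M_v}$ takes the same value at two of the $2H$ (run, time) pairs for some $v\in\cD_0$.

For a given $v$ and two given pairs, this has probability at most $p^m$ by Assumption~\ref{as:noise}. To see this, condition on the other run if the runs differ, and on the history before the later time if they coincide. The coupling thus fails with probability at most $2H^2\Lambda^Hp^m$. For independent runs the product $(Z-\bar Z)(Z'-\bar Z)$ has mean zero, and it always lies in $[-1,1]$. Hence
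\begin{align}
\E\big(Z(\Phi)-\bar Z\big)^2\leq4H^2\Lambda^Hp^m.
\end{align}

\emph{All agents at once.} Let $A_i$ be the event that $|Z(\Phi)-\bar Z|>\delta$ for some $k$ at agent $i$. Markov's inequality gives $\Pr(A_i)\leq\bar p\triangleq4KH^2\Lambda^Hp^m/\delta^2$. The Lov\'asz local lemma~\cite{AlonSpencer} states that events of probability at most $\bar p$, each mutually independent of all but $b$ of the others, can all be avoided if $e\bar p(b+1)\leq1$. Here $b+1\leq\Lambda^{2H}$ and $4e<11$, so~(\ref{eq:mcond}) suffices. Fix tables that avoid every $A_i$. The omitted tails of both returns lie in $[0,\gamma^H]$, and $\gamma^H\leq\delta$.
\end{IEEEproof}

Theorem~\ref{th:match} follows from Lemmas~\ref{lem:fixed} and~\ref{lem:hash} by the triangle inequality.

\subsection{Analysis of Theorem~\ref{th:gap}}\label{sec:pfgap}
\begin{IEEEproof}
Let $\sigma$ follow $\sigma^0$ with probability $\epsilon/\xi$ and $\sigma^\star$ otherwise. Then $G_i(\sigma)\geq c_i+\epsilon$ and $F(\sigma)\geq\sP_\star-\epsilon/\xi$. Theorem~\ref{th:match}, applied to $(f_i,g_i)$, gives a feasible $\pi$ with $F(\pi)\geq\sP_\star-\epsilon/\xi-\epsilon$. Now use $\xi\leq1$ and~(\ref{eq:weak}).

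For Case (i), take $R=\lfloor\kappa_p/4\rfloor$, $m=\lfloor\kappa_p/12\rfloor$, and $\delta=e^{-c\kappa_p/\log\kappa_p}$. Since $\log(m\Vol(3R+1))=\mathcal{O}(\log\kappa_p)$, the logarithm of the ratio of the two sides of~(\ref{eq:mcond}) is at most $\mathcal{O}(c\kappa_p+\log\kappa_p)-m\log(1/p)$. This is negative for small $c$ and large $\kappa_p$. Also $\epsilon_0(R)\leq2C_1\eta(R)\sum_t\gamma^t(t+2)^{d_0}$. A bounded-degree doubling family has polynomial growth, so Lemma~\ref{lem:profile} gives the rate $\mathcal{O}(1/\kappa_p)$.

For Case (ii), increasing $\kappa_p$ does not change $\Pi_{\kappa_p}$. We may therefore take $R=m=N$, which gives $\epsilon_0(R)=0$ and $m\Vol(3R+1)=N^2$. The same calculation verifies~(\ref{eq:mcond}) for $\delta=e^{-cN/\log N}$.
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{th:lower} and Corollary~\ref{cor:dich}}\label{sec:pflower}
\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
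Use the network of Section~\ref{sec:gadget}. Let $\bar\sigma$ be the fair mixture of the policies ``all play $0$'' and ``all play $1$''. It is feasible in both problems, with margin $C_\gamma\zeta$ in~(\ref{eq:instA}). Both constant policies lie in $\Pi_0$, so $\sup_{\pi\in\Pi_{\kappa_p}}\cL(\pi,\bm\mu)\geq\cL(\bar\sigma,\bm\mu)\geq F(\bar\sigma)$ for all $\bm\mu\geq0$. With~(\ref{eq:weak}), this gives $\sD_{\kappa_p}=0$ in~(\ref{eq:instA}) and $\sD_{\kappa_p}=C_\gamma$ in~(\ref{eq:instB}).

Under $\pi\in\Pi_{\kappa_p}$, let $\psi_v$ consist of the initial coin and the private randomness of agent $v$. These variables are independent, and $X_i$ is a function of $(\psi_v)_{v\in\cN_i^{\kappa_p}}$.

For Case (i), suppose $\pi$ is feasible. The constraints of $i$ and of an oppositely colored neighbor force $|\Pr(X_i=1)-1/2|\leq\zeta$. For any edge $\{i,j\}$, the constraint of $i$ gives $\Pr(X_i=X_j=\chi_i)\geq1/2-\zeta$. Hence $\Pr(X_i\neq X_j)\leq4\zeta$.

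Order the agents and put $b_i(v)=I(X_i;\psi_v|\psi_{<v})$. This vector is nonnegative, is supported on $\cN_i^{\kappa_p}$, and has total mass $\mathrm{Ent}(X_i)\geq h_2(3/8)>4/5$. The vector $b_{ij}(v)=I(X_i,X_j;\psi_v|\psi_{<v})$ dominates $b_i$ and has mass $\mathrm{Ent}(X_i,X_j)$. By Fano's inequality,
\begin{align}
\|b_{ij}-b_i\|_1=\mathrm{Ent}(X_j|X_i)\leq h_2(4\zeta).
\end{align}
By symmetry, $\|b_i-b_j\|_1\leq2h_2(4\zeta)$. For nonzero vectors,
\begin{align}\label{eq:norm}
\Big\|\frac{b}{\|b\|_1}-\frac{b'}{\|b'\|_1}\Big\|_1\leq\frac{2\|b-b'\|_1}{\|b\|_1}.
\end{align}
Normalizing the $b_i$ therefore gives $\eta(\kappa_p)\leq5h_2(4\zeta)$, a contradiction.

For Case (ii), the policy $a_i=\chi_i$ has margin $C_\gamma/2$. Let $\pi$ be feasible, and put $y_i=\E Y_i$ and $\bar y=\frac1N\sum_iy_i$. Then $\sD_{\kappa_p}-F(\pi)=C_\gamma\bar y$, so it suffices to bound $\bar y$. The constraints of $i$ and of an oppositely colored neighbor give $|\Pr(X_i=1)-1/2|\leq y_i$. If $d(i,j)>2\kappa_p$, then $X_i$ and $X_j$ are independent, and so
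\begin{align}\label{eq:far}
\Pr(X_i\neq X_j)\geq1/2-y_i.
\end{align}
If $\kappa_p=0$, apply this to a neighbor $j$ to get $y_i\geq1/4$.

On a lattice, apply~(\ref{eq:far}) to the ends $i,j$ of an axis-parallel path with $2\kappa_p+2$ vertices. If $X_i\neq X_j$, then $Y_v=1$ for some $v\neq i$ on the path. The $y_v$ on the path thus sum to at least $1/2$. Averaging over translates gives $\bar y\geq1/(4\kappa_p+4)$.

In the last case, let $S=\{i:X_i=1\}$. Its number of outgoing edges is at most $\frac\Delta2\sum_iY_i$ and at least $h|S|(N-|S|)/N$. For each $i$, (\ref{eq:far}) holds for at least $N/2$ agents $j$. Hence $\E|S|(N-|S|)\geq N^2(1/2-\bar y)/4$, and so $2\Delta\bar y\geq h(1/2-\bar y)$. Since $h\leq\Delta$, we get $\bar y\geq h/(6\Delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:dich}]
Assume Property~A, and let $\Delta$ bound the degrees. Since $\Vol(r)\leq(\Delta+1)^r$, dominated convergence gives $\epsilon_0(R)\to0$ uniformly on $\mathfrak{G}$. Given $\epsilon\leq\xi$, choose $R$ with $\epsilon_0(R)\leq\epsilon/2$, take $\delta=\epsilon/4$, and then choose $m$ satisfying~(\ref{eq:mcond}) throughout $\mathfrak{G}$. Theorem~\ref{th:gap} gives $\mathrm{Gap}_\xi(\kappa_p)\leq2\epsilon/\xi$ for all $\kappa_p\geq3(R+m)$.

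If Property~A fails, there is $\eta_0>0$ such that for every $\kappa_p$ some graph has $\eta(\kappa_p)>\eta_0$. That graph has $N>\kappa_p$. Fix $\zeta\in(0,1/8]$ with $5h_2(4\zeta)<\eta_0$. Theorem~\ref{th:lower}(i) gives $\mathrm{Gap}_\xi(\kappa_p)=\infty$ for $\xi=C_\gamma\zeta$ and every $\kappa_p$. The lattice rate combines Theorems~\ref{th:gap}(i) and~\ref{th:lower}(ii).
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{th:mult}}\label{sec:pfmult}
\begin{IEEEproof}
Fix $i$ and write $d_j=d(i,j)$. Draw an integer $\tau\geq0$ with $\Pr(\tau\geq r)=\lambda^r$. Let $\sigma$ maintain shadows of both $\sigma^0$ and $\sigma^\star$. Agents in $\cN_i^\tau$ copy the first and all others copy the second. Agent $j$ copies the first with probability $\lambda^{d_j}$. By Lemma~\ref{lem:shadow}, its reward at time $t$ equals its reward in the shadow that it copies, unless $d_j-t-1\leq\tau<d_j+t+1$. Thus, for $U\in\{F,G\}$ and $\theta=\xi/6$,
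\begin{align}
\big|U_j(\sigma)-\lambda^{d_j}U_j(\sigma^0)-(1-\lambda^{d_j})U_j(\sigma^\star)\big|
&\leq\lambda^{d_j}(1-\gamma)\sum_{t\geq0}\gamma^t(\lambda^{-t-1}-\lambda^{t+1})\notag\\
&=\lambda^{d_j}\Big(\frac1{1-\theta}-\frac{\lambda}{1+\gamma\theta}\Big)\leq\frac\xi2\lambda^{d_j}.
\end{align}
The last step uses $1/(1-\theta)\leq1+2\theta$ and $\lambda/(1+\gamma\theta)\geq1-\theta$. By~(\ref{eq:kkt}), $\mu_j^\star(G_j(\sigma^0)-G_j(\sigma^\star))\geq\xi\mu_j^\star$, and
\begin{align}
0\geq N\big(\cL(\sigma,\bm\mu^\star)-\cL(\sigma^\star,\bm\mu^\star)\big)\geq\sum_j\lambda^{d_j}\Big(\frac\xi2\mu_j^\star-1-\frac\xi2\Big).
\end{align}
Hence $\mu_i^\star\leq\sum_j\lambda^{d_j}\mu_j^\star\leq(3/\xi)\sum_j\lambda^{d_j}$. Finally, since $\pi$ is feasible, the left side of~(\ref{eq:saddle}) equals $\sP_\star-F(\pi)$.
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{th:learn}}\label{sec:pflearn}
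Realize each transition as a function of its arguments and an independent uniform variable. Induction on $t$ gives the following \emph{cone property}. If all agents in $\cN_i^{(t+1)(\kappa+1)}$ follow deterministic $\kappa$-hop rules, then $z_{\cN_i,t}$ does not depend on how the other agents act.

The next lemma says that a stationary policy can be steered toward any controller in one region without harming agents on the edge of that region. It is proved in Section~\ref{sec:pfrepair}.

\begin{lemma}\label{lem:repair}
Let $\mathfrak{G}$ have Property~A and suppose Assumption~\ref{as:noise} holds. For $\kappa\geq0$ and $\delta\in(0,1)$ there are $L$, $\kappa'\geq\kappa$, and $N'$, depending only on $(\mathfrak{G},\gamma,p,\kappa,\delta)$, with the following property. Let $N\geq N'$, $\pi\in\Pdet_\kappa$, $\sigma\in\Sigma$, $C\subseteq\cN$, and $\varphi_i=\max\{0,1-d(i,C)/L\}$. Then there is $\pi'\in\Pdet_{\kappa'}$ with $\pi'_i=\pi_i$ whenever $\varphi_i=0$, and
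\begin{align}\label{eq:repair}
\big|U_i(\pi')-\varphi_iU_i(\sigma)-(1-\varphi_i)U_i(\pi)\big|\leq\delta\qquad\forall i\in\cN,\ U\in\{F,G\}.
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:learn}]
By Lemma~\ref{lem:profile}, $\mathfrak{G}$ has Property~A. Set $\delta=\epsilon\xi/(14n)$ and $H=\lceil\log(1/\delta)/(1-\gamma)\rceil$. Obtain $(L_k,\kappa_k)$ from Lemma~\ref{lem:repair} with $\kappa=\kappa_{k-1}$. Let $\kappa_p=\kappa_n$, and let $N_0$ be the largest of the values $N'$. All zones have diameter bounded independently of $N$, and the number of candidates per cluster is at most some $J$ independent of $N$. Take $B_0=\lceil\log(4nJN/\beta)/(2\delta^2)\rceil$. The algorithm uses at most $nJB_0H$ steps.

By the cone property, the choice made by cluster $C$ affects the $H$-step returns only of agents in $T_C$. The parallel experiments therefore do not interfere. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every estimate is within $\delta$ of its mean. Assume this event. Since $\gamma^H\leq\delta$, for $i\in T_C$ each estimate is within $2\delta$ of the full return of any joint policy of that stage that uses the candidate at $C$. An agent outside all zones has $\varphi_i^k=0$, and its returns under any two such policies differ by at most $\delta$.

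Let $\sigma$ follow $\sigma^0$ with probability $9n\delta/\xi$ and $\sigma^\star$ otherwise. Then $G_i(\sigma)\geq c_i'$ and $F(\sigma)\geq\sP_\star-9n\delta/\xi$. At stage $k$, apply Lemma~\ref{lem:repair} to $(\pi^{k-1},\sigma,C_k)$ to get $\pi'$. By~(\ref{eq:repair}), the restriction of $\pi'$ to each $X_C$ passes the test in Algorithm~\ref{alg:repair}. So every cluster chooses a candidate that passes the test and scores at least as well as $\pi'$. It follows that
\begin{align}
G_i(\pi^k)-c_i'&\geq(1-\varphi_i^k)\big(G_i(\pi^{k-1})-c_i'\big)-9\delta\qquad\forall i,\label{eq:recG}\\
\sum_iw_i^kF_i(\pi^k)&\geq\sum_iw_i^kF_i(\pi')-4\delta N
\geq\sum_i\big[w_i^{k-1}F_i(\pi^{k-1})+(w_i^k-w_i^{k-1})F_i(\sigma)\big]-5\delta N.\label{eq:recF}
\end{align}
Every agent belongs to a cluster, so $w_i^0=0$, while $w_i^n=1$. Iterating~(\ref{eq:recG}) gives $G_i(\pi^n)\geq c_i'-9n\delta=c_i$. Summing~(\ref{eq:recF}) over $k$ gives $F(\pi^n)\geq F(\sigma)-5n\delta\geq\sP_\star-\epsilon$.
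\end{IEEEproof}

\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:profile}}
\begin{IEEEproof}
In a doubling family, put $b_i(v)=\max\{0,R+1-d(i,v)\}$. For an edge $\{i,j\}$ we have $\|b_i-b_j\|_1\leq|\cN_i^{R+1}|$. Also $\|b_i\|_1\geq\frac R2|\cN_i^{\lceil(R+1)/2\rceil}|\geq\frac{R}{2C_0}|\cN_i^{R+1}|$. Now apply~(\ref{eq:norm}).

For the second claim, take a colored partition with separation $r$ and pick one agent in each cluster $C$. Let $b_i$ put mass $\max\{0,r/2-d(i,C)\}$ on that agent. Then $b_i$ has at most $n$ nonzero entries and $\|b_i\|_1\geq r/2$, while $\|b_i-b_j\|_1\leq2n$ on edges. By~(\ref{eq:norm}), $\eta(D(r)+r)\leq8n/r$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:shadow}}\label{sec:pfshadow}
\begin{IEEEproof}
Condition on everything up to the actions at time $t$. Each $\tilde s_{j,t+1}$ is either a fresh draw from $\tilde\cP_j(\cdot|\tilde z_{\cN_j,t})$ or the true next state of $j$, which in that case has the same law. These variables are independent across $j$. This proves the first claim.

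Let $W=\{j:j\notin Y\text{ or }\tilde\cP_j\neq\cP_j\}$. We show that $z_{j,t}=\tilde z_{j,t}$ whenever $d(j,W)>t$. This holds at $t=0$. If $d(j,W)>t+1$, the two trajectories agree on $\cN_j$ at time $t$ by induction. The next state of $j$ is then copied, and its next actions agree because $j\in Y$. The second claim follows.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{sec:pfcut}
\begin{IEEEproof}
Suppose $q_i(v),q_j(v)>0$. Up to ties, both agents select $v$ exactly when $E_u>E_v\max\{q_i(u)/q_i(v),q_j(u)/q_j(v)\}$ for all $u\neq v$. Integrating over $E_v$ gives
\begin{align}
\Pr(\ell_i=\ell_j=v)=\Big(\sum_u\max\Big\{\frac{q_i(u)}{q_i(v)},\frac{q_j(u)}{q_j(v)}\Big\}\Big)^{-1}\geq\frac{\min\{q_i(v),q_j(v)\}}{\sum_u\max\{q_i(u),q_j(u)\}}.
\end{align}
With $\theta=\|q_i-q_j\|_1/2$, summing over $v$ gives $\Pr(\ell_i=\ell_j)\geq(1-\theta)/(1+\theta)\geq1-2\theta$. The second claim is a union bound over the edges of a spanning tree of $\cN_i^r$.
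\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:repair}}\label{sec:pfrepair}
\begin{IEEEproof}
If $C$ is empty, take $\pi'=\pi$. Otherwise draw $\tau$ uniformly from $\{0,\dots,L-1\}$ and let $Y=\cN_C^\tau$, so that $\Pr(i\in Y)=\varphi_i$. Let $\sigma'$ make the agents in $Y$ copy a shadow of $\sigma$, while the others apply $\pi$ to the true state.

Fix $i$ and $t$, and put $l=(t+1)(\kappa+1)$. If $\tau\geq d(i,C)+l$, then $i\in Y$ and $z_{\cN_i,t}$ has its law under $\sigma$, by Lemma~\ref{lem:shadow}. If $\tau<d(i,C)-l$, then $i\notin Y$ and $z_{\cN_i,t}$ has its law under $\pi$, by the cone property. At most $2l$ values of $\tau$ remain. Hence $\sigma'$ satisfies~(\ref{eq:repair}) with error at most
\begin{align}
(1-\gamma)\sum_{t\geq0}\gamma^t\frac{2(t+1)(\kappa+1)}{L}=\frac{2(\kappa+1)}{(1-\gamma)L}.
\end{align}
Choose $L$ to make this at most $\delta/2$.

Now substitute $a_j=\pi_j(s_{\cN_j^\kappa})$ in all kernels and rewards, for every $j$ with $\varphi_j=0$. The result is a model of the form in Section~\ref{sec:prob} on the graph $\cG^{\kappa+1}$. It satisfies Assumption~\ref{as:noise}, and $\sigma'$ has the same returns in it. The graphs $\cG^{\kappa+1}$ have bounded degree, and their profile at $R$ is at most $(\kappa+1)\eta(R)$. So they have Property~A.

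As in the proof of Corollary~\ref{cor:dich}, there are $R$ and $m$, uniform over $\mathfrak{G}$, for which Theorem~\ref{th:match} matches $\sigma'$ in this model within $\delta/2$ whenever $N\geq N'=m$. Let $\pi'$ use the resulting rules where $\varphi_j>0$ and the rules of $\pi$ elsewhere. Then $\pi'\in\Pdet_{\kappa'}$ with $\kappa'=3(R+m)(\kappa+1)$, and it satisfies~(\ref{eq:repair}).
\end{IEEEproof}

\end{document}
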